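# The Size of Multiplicative Coresets and the Limits of the Coreset Approach to Stable Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subset $Q$ of a finite set $X\subset\mathbb R^d$ is a multiplicative $\varepsilon$-coreset if any $k$ balls that cover $Q$ also cover $X$ once every radius is multiplied by $1+\varepsilon$. Agarwal, Chang, Munagala, Taylor, and Welzl use such coresets to cluster perturbation-stable instances exactly, relying on Har-Peled's size bound $O(k!/\varepsilon^{dk})$. We show that in every fixed dimension $d\ge7$ the worst-case size is $\varepsilon^{-(d-1)k/2}$, up to a factor $\log^{O(k)}(4/\varepsilon)$. In every fixed dimension the exponent lies between $(d-1)k/2$ and $dk/2$, and for $d\le2$ and large $k$ it exceeds $(d-1)k/2$. With $k-1$ in place of $k$, our lower bounds hold on $\alpha$-stable instances for arbitrarily large $\alpha$. For constant $\varepsilon$, the case used in stable clustering, the size is $2^{\Theta(k)}$.

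## 1 Introduction

A common way to cluster a large point set is to extract a small subset, called a coreset, and search for a solution there. Most coresets preserve the cost of a clustering up to a small relative error. This does not suffice for recovering the optimal clusters, since an entire small cluster can hide inside the error. A *multiplicative* coreset measures the error of each cluster against that cluster's own radius, and so it retains structure at every scale.

Agarwal, Chang, Munagala, Taylor, and Welzl [1] use this property in one of their three algorithms for perturbation-stable instances. When the stability parameter is at least $2+\sqrt3$, a multiplicative coreset with $\varepsilon=1$ meets every optimal cluster, and their algorithm examines all of its $k$-element subsets. Har-Peled's bound $O(k!/\varepsilon^{dk})$ [13] is the source of the term $(k!)^k$ in their running time. To our knowledge that bound has not been improved. We ask: *How small can multiplicative coresets be, and does stability make them any smaller?*

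### 1.1 Our Results

Let $N_d(k,\varepsilon)$ be the least $N$ such that every finite subset of $\mathbb R^d$ has a multiplicative $\varepsilon$-coreset for $k$ balls of size at most $N$. Throughout, $0<\varepsilon\le1$, logarithms are binary, and hidden constants depend only on $d$.

**Theorem 1.1.** *For every fixed $d\ge7$ and all $k\ge1$,*
$$2^{-O(k)}\,\varepsilon^{-(d-1)k/2}\;\le\;N_d(k,\varepsilon)\;\le\;\varepsilon^{-(d-1)k/2}\,\log^{O(k)}(4/\varepsilon).$$

The following results hold in every fixed dimension.

- **Lower bounds.** Section 3 proves the lower bound of Theorem 1.1, as well as the bounds $2^k$ and $2^{-O(k)}\varepsilon^{-d\lfloor k/(d+1)\rfloor}$. The last one shows that the upper bound of Theorem 1.1 is false for $d\le2$.
- **Stable instances.** With $k-1$ in place of $k$, these lower bounds hold on instances that are $\alpha$-stable for $k$-center, $k$-median, and $k$-means, for any $\alpha$.
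- **Upper bound.** Section 4 proves $N_d(k,\varepsilon)\le\varepsilon^{-dk/2}\log^{O(k)}(4/\varepsilon)$. Section 5 refines this argument for $d\ge7$.
- **Construction.** Section 6 computes a coreset of size $O(1/\varepsilon)^{dk}$ for $n$ points in $O(nk\log(2/\varepsilon))$ time.

Consequently, the number of subsets examined by the coreset algorithm of [1] can be reduced from $(k!)^k$ to $2^{O(k^2)}$. On some stable instances, every multiplicative coreset has $2^{\Omega(k^2)}$ such subsets.

**Remark 1.2.** Our lower bounds concern coresets. They do not apply to the dynamic programming or local search algorithms of [1]. We leave open the exact exponent for $2\le d\le6$, and the correct power of the logarithm.

**Techniques.** The lower bounds nest small copies of one configuration inside another. For the upper bounds we use an encoding argument. A sender who knows a point $x$ outside $k$ expanded balls describes, in few bits, some point of $X$ outside the original balls. The sender narrows down a convex region around $x$, and each ball pays for the bits that reduce the width of the region in its own normal direction.

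One relevant ball is handled by a cap covering, and three or more by a grid. The difficult case is that of two balls with nearly opposite normals. There we use the curvature of one ball to postpone it to a smaller scale, and the other ball pays for the postponement.

### 1.2 Related Work

Perturbation stability is due to Bilu and Linial [10] and, for center-based clustering, to Awasthi, Blum, and Sheffet [8].

Multiplicative coresets originate in work of Agarwal, Procopiuc, and Varadarajan [4] and Har-Peled [13]; see the survey [2]. For $k=1$, the size $O(\varepsilon^{-(d-1)/2})$ is classical, through approximate farthest neighbors [3] or $\varepsilon$-kernels [11]. Lower bounds exponential in $k$ are known for related notions, namely coresets for weighted centers [14] and $k$-center coresets in tree metrics [15]. Our bound $2^k$ is in the same spirit, and our irreducible sets are analogues of the comatchings of [15].

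The cap covering lemma that we use is due to Arya, da Fonseca, and Mount [7], building on Bárány and Larman [9]. We include a short proof, which uses the volume-product idea of [5, 6]. Without curvature, the case of two opposite balls becomes a problem about points that avoid each other's hyperplanes. Its planar version was studied by Cohen, Pohoata, and Zakharov [12]. Our proof needs no incidence theorem.

## 2 Definitions and Preliminaries

**Coresets.** A set $Q\subseteq X$ is a *multiplicative $\varepsilon$-coreset* if $Q\subseteq\bigcup_{i=1}^kB(c_i,r_i)$ implies $X\subseteq\bigcup_{i=1}^kB(c_i,(1+\varepsilon)r_i)$. The balls are closed and Euclidean. As in [2, 13], their centers and radii are arbitrary, so a point need not be covered by the ball with the nearest center.

**Stability.** The $k$-center, $k$-median, and $k$-means costs are the maximum, the sum, and the sum of squares of the distances from the points to their nearest centers. An instance is *$\alpha$-stable* if its optimal partition remains optimal whenever each distance is multiplied by its own factor in $[1,\alpha]$. Our examples work whether or not centers must be input points.

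**Convex bodies.** For an origin-symmetric convex body $E$, write
$$r(E)=\max_{w\in E}|w|,\qquad\|u\|_E=\max_{w\in E}\langle w,u\rangle .$$
We use two standard volume bounds, for $0<\delta\le1$.

- If $E$ is $e$-dimensional and $Y-Y\subseteq E$, then $Y$ splits into $O(\delta^{-e})$ parts $Y'$ with $Y'-Y'\subseteq\delta E$.
- The unit sphere of any norm on $\mathbb R^d$ has a $\delta$-net of size $O(\delta^{-(d-1)})$.

For $\|a\|_E=\|b\|_E=1$, define the *opening* of $a$ and $b$ as
$$\theta=\max_{w\in E}\min\{\langle w,a\rangle,\langle w,b\rangle\}\in[0,1].$$

**Lemma 2.1.** *Some $w^*\in E$ has $\langle w^*,a\rangle=\langle w^*,b\rangle=\theta$. Moreover, $\|a+b\|_E\le4\theta$.*

*Proof.* Suppose a maximizer had $\langle w,a\rangle>\langle w,b\rangle$. Moving it slightly toward a point of $E$ where $\langle\cdot,b\rangle=1$ would increase the minimum, a contradiction.

By the minimax theorem, $\theta=\|\mu a+(1-\mu)b\|_E$ for some $\mu\in[0,1]$. This norm is at least $|2\mu-1|$. Hence $\|(a+b)/2\|_E\le\theta+|\mu-\frac12|\,\|a-b\|_E\le2\theta$. ∎

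**Caps.** Let $W_u(Z)=\max_{y,y'\in Z}\langle y-y',u\rangle$. The *$D$-cap* of a polytope $P$ in direction $u$ consists of the points of $P$ where $\langle\cdot,u\rangle$ is within $D\cdot W_u(P)$ of its maximum over $P$.

**Lemma 2.2.** *For every polytope $P\subset\mathbb R^d$ and $0<D\le1$ there is a family of $O(D^{-(d-1)/2})$ sets with the following property. For every $u$, the $D$-cap in direction $u$ lies in a member $Z$ with $W_u(Z)\le36D\cdot W_u(P)$.*

*Proof.* See Appendix A.

## 3 Lower Bounds

We build point sets from which nothing can be discarded, and then place them inside stable instances.

**Theorem 3.1.** *For all $d,k\ge1$,*
$$N_d(k,\varepsilon)\ge\max\left\{2^k,\;2^{-O(k)}\varepsilon^{-(d-1)k/2},\;2^{-O(k)}\varepsilon^{-d\lfloor k/(d+1)\rfloor}\right\}.$$

### 3.1 Irreducible Sets

Call $X$ *$k$-irreducible* if for each $x\in X$ there are at most $k$ balls that cover $X\setminus\{x\}$ and whose $(1+\varepsilon)$-expansions miss $x$. The only coreset of such a set is the set itself.

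**Lemma 3.2.** *If $X$ is $k$-irreducible and $X'$ is $k'$-irreducible, then for small $\tau>0$ the set $X+\tau X'$ is $(k+k')$-irreducible and has $|X||X'|$ points.*

*Proof.* Choose $\xi>0$ so small that, after $\xi$ is added to the radii of the balls of any $x\in X$, their expansions remain at distance more than $\xi$ from $x$. Choose $\tau$ so that $\tau X'\subseteq B(0,\xi)$ and all sums are distinct.

Consider $x+\tau x'$. The enlarged balls of $x$ cover every copy $y+\tau X'$ with $y\ne x$. The balls of $x'$, scaled and translated, cover the rest of $x+\tau X'$. All the expansions miss $x+\tau x'$. ∎

*Proof of Theorem 3.1.* By Lemma 3.2, three building blocks suffice. The first is a pair of points, which is $1$-irreducible. For the other two we may assume $\varepsilon\le1/(2d^2)$. We use the inequality $(1+\varepsilon)^2(1-2\varepsilon)<1$.

Take $\Omega(\varepsilon^{-(d-1)/2})$ unit vectors at pairwise distances at least $\sqrt{8\varepsilon}$. For distinct $x,y$ among them, $|y+x|^2\le4(1-2\varepsilon)$. The ball $B(-x,2\sqrt{1-2\varepsilon})$ shows that this set is $1$-irreducible.

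Next take $\Omega(\varepsilon^{-d})$ points at pairwise distances in $[2d^2\varepsilon,1]$. Let $v_0,\dots,v_d$ be the vertices of a regular simplex inscribed in the unit sphere. For distinct points $x,y$ and $w=y-x$, some $j$ has $\langle w,v_j\rangle\ge|w|/d$. Then
$$|w-dv_j|^2\le d^2-2|w|+|w|^2\le d^2(1-2\varepsilon).$$
The balls $B(x+dv_j,d\sqrt{1-2\varepsilon})$ show that this set is $(d+1)$-irreducible. ∎

### 3.2 Stable Instances

**Theorem 3.3.** *For every $\alpha\ge1$ and $k\ge2$ there is a set in $\mathbb R^d$, $\alpha$-stable for $k$-center, $k$-median, and $k$-means, on which the bound of Theorem 3.1 holds with $k-1$ in place of $k$.*

*Proof.* Scale a $(k-1)$-irreducible set $Z$ into the unit ball. Add the points $(\Lambda^2+j\Lambda)e_1$ for $1\le j<k$, with $\Lambda$ large. The ball $B(\Lambda^2e_1,k\Lambda)$ covers the new points, and its expansion misses $Z$. Hence every coreset contains $Z$.

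View $Z$ and the new singletons as $k$ groups. Under any $\alpha$-perturbation, one center per group costs at most $K=4\alpha^2|Z|$. In any solution that is at least as good, every point is within Euclidean distance $K$ of its center. For large $\Lambda$ no cluster can then meet two groups, so the clusters are the groups. ∎

The algorithm of [1] needs only that the coreset meets every optimal cluster. This property alone forces exponential size, for any summary that depends only on the locations of the points, as multiplicative coresets do.

**Theorem 3.4.** *For every $\alpha\ge1$ and $k\ge2$ there is a set $X$ of $2^{k-1}$ points on a line with the following property. For each $x\in X$, some positive multiplicities on $X$ give an $\alpha$-stable $k$-median and $k$-means instance in which $\{x\}$ is an optimal cluster.*

*Proof.* Let $\tau=1/(8\alpha)$ and $X=\{\sum_{j=1}^{k-1}b_j\tau^j:b_j\in\{0,1\}\}$. For $j<k$, let $X_j$ consist of the points that first differ from $x$ in digit $j$. It has diameter at most $2\tau^{j+1}$ and distance at least $\tau^j/2=4\alpha\tau^{j+1}$ from the other points. Let $X_k=\{x\}$.

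Give one point of each $X_j$ a large multiplicity, and all other points multiplicity one. The perturbed cost of using the heavy points as centers is bounded independently of the large multiplicity. So any solution that is at least as good has a center arbitrarily near each heavy point. By the separation above, it induces the partition $X_1,\dots,X_k$. ∎

## 4 Coresets from Short Messages

This section sets up the encoding argument and proves the following bound.

**Theorem 4.1.** *For all $d,k\ge1$, $\;N_d(k,\varepsilon)\le\varepsilon^{-dk/2}\log^{O(k)}(4/\varepsilon)$.*

### 4.1 The Protocol

Let $L=\lceil\log(4/\varepsilon)\rceil$ and $\eta=2^{-L}$. A sender and a receiver both know $X$. The sender also knows a point $x\in X$ and centers $c_1,\dots,c_k\ne x$. Put $R_i=|x-c_i|$ and $u_i=(x-c_i)/R_i$. A point $y=x+w$ is *good for $i$* if
$$\langle w,u_i\rangle+\frac{|w|^2}{2R_i}\ge-\eta R_i .$$
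In that case $|y-c_i|^2\ge(1-2\eta)R_i^2\ge R_i^2/(1+\varepsilon)^2$. A point is *good* if it is good for every $i$.

Suppose the sender can always make the receiver output a good point of $X$ by sending at most $\ell$ bits. Then the possible outputs form a coreset of size at most $2^{\ell+1}$. Indeed, if $x$ lies outside all the balls $B(c_i,(1+\varepsilon)r_i)$, then a good point lies outside all the balls $B(c_i,r_i)$.

**Shared state.** Both parties maintain a set $Y\subseteq X$ containing $x$, and an origin-symmetric convex body $E\supseteq Y-Y$. Initially $Y=X$ and $E$ is a large ball. Both sets only shrink. All nets, partitions, and tie-breaking rules are fixed functions of what the receiver knows.

The message consists of *rounds*. Each round announces its type and $O(1)$ integers of size $O(L)$, which takes $O(\log L)$ bits. We use two operations repeatedly.

- **Shrink$(\lambda)$.** Split $Y$ into $O(2^{d\lambda})$ parts with differences in $2^{-\lambda}E$, and name the part containing $x$. Replace $Y$ by this part and $E$ by $2^{-\lambda}E$.
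- **Cut$(\nu,h)$.** Split the range of $\langle\cdot,\nu\rangle$ on $Y$ into $2^h$ equal intervals, and name the interval of $x$. Restrict $Y$ accordingly, and intersect $E$ with the slab $|\langle w,\nu\rangle|\le2^{-h}\|\nu\|_E$.

**Levels.** Each center has an integer *level* $m_i\ge0$, which stays $0$ until Section 5. With $\sigma_i=2^{-m_i}$, we maintain
$$|\langle w,u_i\rangle|\le\sigma_i^2R_i+\sigma_i|w|\qquad\text{for all }w\in E.\tag{1}$$
This is trivial at level $0$. Define
$$M_i=L+5-2m_i,\qquad\omega_i=\log\frac{\|u_i\|_E}{\eta R_i},\qquad g_i=M_i-\omega_i=\log\frac{32\sigma_i^2R_i}{\|u_i\|_E}.$$
We will always have $M_i\ge0$.

**Status.** The sender labels each center *asleep*, *awake*, or *settled*. All centers start asleep. The labels are updated at the start and after each round:

1. Every sleeping center with $r(E)\le16\sigma_iR_i$ wakes.
2. Then every awake center with $\omega_i\le0$ settles, permanently.

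A change of label is an *event*.

**Lemma 4.2.** *A point $y\in Y$ is good for $i$ if $i$ is settled, or if $\langle y-x,u_i\rangle\ge0$, or if $|y-x|\ge4\sigma_iR_i$. Every awake center has $g_i\ge0$, and hence $\omega_i\le L+5$.*

*Proof.* The first two cases are immediate. In the third, $w=y-x$ has $|w|^2/(2R_i)\ge2\sigma_i|w|\ge\sigma_i^2R_i+\sigma_i|w|$, and (1) applies. For an awake center, (1) gives $\|u_i\|_E\le17\sigma_i^2R_i$. ∎

**Potential.** For a parameter $s\ge(d-1)/2$, and with $\omega^+=\max\{\omega,0\}$, let
$$\Phi=s\sum_{i\text{ asleep}}M_i+s\sum_{i\text{ awake}}\omega_i^+ .$$
It starts at $sk(L+5)$, is nonnegative, and does not increase at events. We set it to $0$ when the protocol stops. The *net cost* of a round is the number of bits sent plus the change in potential. The length of the message is at most $sk(L+5)$ plus the sum of the net costs.

### 4.2 Basic Rounds

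**Lemma 4.3.** *If at most one center is awake, there is a round of net cost $O(\log L)$ that outputs a good point or causes an event.*

*Proof.* Suppose no center is awake. The sender names the endpoint $y$ of a diameter of $Y$ that is farther from $x$. If $y$ is good, we stop. Otherwise some sleeping $i$ has $0<\operatorname{diam}Y\le2|y-x|<8\sigma_iR_i$. Intersecting $E$ with $B(0,\operatorname{diam}Y)$ wakes $i$.

Now suppose exactly one center $A$ is awake. Put $u=u_A$, $P=\operatorname{conv}Y$, and $W=W_u(P)\le\|u\|_E$. Let $j$ be the largest integer in $[0,\lceil\omega_A\rceil+6]$ such that $x$ lies in the $2^{-j}$-cap of $P$ in direction $u$. The sender names $j$ and the set $Z$ that Lemma 2.2 provides for this cap. This takes at most $sj+O(\log L)$ bits. We then update, in order,
$$Y\leftarrow Y\cap Z,\qquad E\leftarrow E\cap\big(\operatorname{conv}(Y-Y)+2^{-j}E\big).$$
This multiplies $\|u\|_E$ by at most $37\cdot2^{-j}$, so $\Phi$ drops by at least $s(j-7)$. If $j$ has its largest allowed value, then $A$ settles and the round ends.

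Otherwise a vertex $y^*$ of $P$ maximizing $\langle\cdot,u\rangle$ lies in $Y$ and has $\langle y^*-x,u\rangle>2^{-j-1}W$. Split $Y$ into $O(1)$ parts with differences in $\frac1{72}\operatorname{conv}(Y-Y)$. The sender names the part of $y^*$, and the receiver picks a point $y$ in it. Since $W_u(Y)\le36\cdot2^{-j}W$, we have $\langle y-x,u\rangle\ge0$. If $y$ is good, we stop.

If not, then $|y-x|<4\sigma_iR_i$ for some sleeping $i$. Let $r=r(E)\le16R_A$. The sender names the largest integer $h\in[0,L+5]$ with $|y-x|\le2^{-h}r$. Intersect $Y$ with $B(y,2^{-h}r)$ and $E$ with $B(0,2^{1-h}r)$. If $h=L+5$, then now $r(E)\le\eta R_A$, and $A$ settles. Otherwise $r(E)<4|y-x|$, and $i$ wakes. ∎

When several centers are awake, a *grid round* performs Shrink$(\lambda)$ for the least integer $\lambda\ge1$ that causes an event. It uses $d\lambda+O(\log L)$ bits. By the minimality of $\lambda$, it reduces $\omega_i^+$ by at least $\lambda-1$ for every awake center $i$.

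*Proof of Theorem 4.1.* Take $s=d/2$. Use a grid round when at least two centers are awake, and Lemma 4.3 otherwise. Every round has net cost $O(\log L)$. There are at most $2k$ events, and so at most $2k+1$ rounds. The message has at most $dkL/2+O(k\log L)$ bits. ∎

## 5 The Optimal Exponent in Dimension at Least Seven

We now prove the upper bound of Theorem 1.1. Fix $s=(d-1)/2\ge3$. With this value, two awake centers no longer pay for a grid round. We first extend the potential and then design two rounds for that case.

### 5.1 A Reserve for Opposite Directions

For awake centers $A$ and $B$, let $\theta_{AB}$ be the opening of $a=u_A/\|u_A\|_E$ and $b=u_B/\|u_B\|_E$, and put
$$\beta_{AB}=\min\{\log(1/\theta_{AB}),\ \omega_A^+,\ \omega_B^+\}.$$
For an awake center $i$, put
$$t_i=\max\left\{0,\ \log\frac{\sigma_i\,r(E)}{\|u_i\|_E}\right\},\qquad G_i=(s-1)g_i+t_i .$$
Since $r(E)\le16\sigma_iR_i$, we have $0\le t_i\le g_i$ and $0\le G_i\le sg_i$.

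The *reserve* $\Psi$ is the maximum of $\min\{\beta_{AB},G_A,G_B\}$ over pairs of distinct awake centers. It is $0$ if there is no such pair or the protocol has stopped. From now on, net costs refer to the potential $\Phi+\Psi$.

**Lemma 5.1.** *Events do not increase $\Phi+\Psi$. The rounds of Lemma 4.3 have net cost $O(\log L)$, and so do grid rounds with at least three awake centers.*

*Proof.* If $i$ wakes with $\omega_i>0$, then $\Phi$ drops by $sg_i$ and $\Psi$ rises by at most $G_i\le sg_i$. If it wakes with $\omega_i\le0$, every new pair has $\beta=0$. Settling only removes pairs. During the rounds of Lemma 4.3, $\Psi=0$.

Scaling $E$ by $2^{-\lambda}$ preserves every opening and every $t_i$, and raises each $g_i$ by $\lambda$. So $\Psi$ rises by at most $(s-1)\lambda$, while $\Phi$ drops by at least $3s(\lambda-1)$. The total drop is at least $(2s+1)\lambda-3s=d\lambda-3s$. ∎

### 5.2 Two Awake Centers

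Suppose exactly two centers $A,B$ are awake, named so that $G_B\le G_A$. Write $\theta=\theta_{AB}$ and $\beta=\beta_{AB}$. By Lemma 2.1,
$$\|a+b\|_E\le4\theta\le4\cdot2^{-\beta}.\tag{2}$$
Let $T\ge4$ be a threshold to be chosen later. Hidden constants do not depend on $T$.

**Sliding.** If the reserve nearly covers $\beta$, we spend it to make the opening constant. We then move along a direction that helps both centers, which saves one dimension over the grid.

**Lemma 5.2.** *If $\beta\le G_B+T$, there is a round of net cost at most $T+O(\log L)$ that outputs a good point or causes an event.*

*Proof.* At the start of the round, $\Psi\ge\beta-T$.

*Step 1: widen the opening.* If $\beta<2$, do nothing. Otherwise let $h=\lfloor\beta\rfloor-1$. The sender names a vector $\nu$ with $\|\nu\|_E=1$ and $\|\nu-b\|_E\le2^{-h-1}$, and we perform Cut$(\nu,h)$. This uses at most $d\beta+O(\log L)$ bits. In either case, the resulting body $E'$ satisfies
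$$\|b\|_{E'}\le6\cdot2^{-\beta},\qquad\|a\|_{E'}\le10\cdot2^{-\beta},$$
where the second bound uses (2). Hence $\Phi$ drops by at least $2s(\beta-4)$.

If $\beta=\min\{\omega_A,\omega_B\}$, then Shrink$(4)$ now settles one of the two centers and makes $\Psi=0$. We end the round there.

Otherwise $\theta=2^{-\beta}$. The point $w^*$ of Lemma 2.1 survives the cut, because $|\langle w^*,\nu\rangle|\le\theta+2^{-h-1}\le2^{-h}$. So the new opening is at least $1/10$, and $\Psi\le4$.

In both cases the potential has dropped by at least $(2s+1)\beta-T-O(1)=d\beta-T-O(1)$.

*Step 2: slide.* Rename $E'$ as $E$, renormalize $a$ and $b$, and put $r=r(E)$. Let $\lambda\ge0$ be the least integer such that replacing $E$ by $2^{-\lambda}E$ causes an event. If $\lambda=0$, the round ends. Otherwise put $\delta=2^{-\lambda}$. By minimality, $\omega_A,\omega_B>\lambda-1$, and $\delta r>8\sigma_iR_i$ for every sleeping $i$.

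Choose $w,w'\in E$ with $\langle w,a\rangle,\langle w,b\rangle\ge1/10$ and $|w'|=r$. Both vectors $(w\pm w'/20)/2$ lie in $E$ and have inner products at least $1/40$ with $a$ and $b$. One of them has length at least $r/40$. Using a constant-size net of $E$, the sender can therefore name $v\in E$ with
$$\langle v,a\rangle\ge\tfrac1{80},\qquad\langle v,b\rangle\ge\tfrac1{80},\qquad|v|\ge\tfrac r{80}.$$

The orthogonal projection of $E$ to $v^\perp$ lies in $81E\cap v^\perp$. So $Y$ splits into $O(\delta^{-(d-1)})$ parts whose projections have differences in $\delta E$. The sender names the part of $x$, using $2s\lambda+O(\log L)$ bits. The receiver takes a point $y$ of this part that maximizes $\langle\cdot,v\rangle$. Then $y-x=\mu v+e$ with $\mu\ge0$ and $e\in\delta E$.

- If $\mu\ge160\delta$, then $y-x$ has positive inner product with both $a$ and $b$, and $|y-x|\ge\delta r$. By Lemma 4.2, $y$ is good, and we stop.
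- Otherwise $x\in y+161\delta E$. With $O(1)$ further bits we restrict $Y$ to a part with differences in $\delta E$, and replace $E$ by $\delta E$. This causes an event and preserves the opening.

Either way $\Phi$ drops by at least $2s(\lambda-1)$, and $\Psi$ stays at most $4$. So Step 2 has net cost $O(\log L)$. ∎

**Deferring.** If $\beta$ is larger, we describe $u_B$ more precisely and put $B$ back to sleep. Since $a$ is close to $-b$, the same bits also reduce $\omega_A$.

For each unsettled center $i$ of positive level, the receiver stores a vector $\nu_i$ with $|\nu_i-u_i|\le\sigma_i$. At level $0$ we use $\nu_i=0$. Section 5.3 ensures that $L$ registers suffice for these vectors, so the sender can refer to one with $O(\log L)$ bits.

**Lemma 5.3.** *If $\beta>G_B+T$, there is a round of net cost at most $O(\log L)-T/2$ that raises the level of $B$ and puts $B$ to sleep. It maintains (1) and $M_B\ge0$.*

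*Proof.* We omit the subscript $B$ from $u,R,\sigma,M,g,t,G$. Let
$$\varphi=\lfloor(\beta+g)/2\rfloor,\qquad\sigma'=2^{-\varphi}\sigma .$$
Since $\beta\le\omega_B=M-g$, we have $2\varphi\le M$. Since $\beta>(s-1)g+t+T$ and $g\ge t$, we also have
$$t+1\;\le\;\frac{(s+1)t+T}{2}-1\;\le\;\varphi\;\le\;\beta.\tag{3}$$

The receiver knows that the unit vector $u$ is within $\sigma$ of $\nu_B$. So the sender can name a vector $\nu$ with $|\nu-u|\le\sigma'$ using $2s\varphi+O(\log L)$ bits. By the definitions of $t$ and $g$,
$$\|\nu\|_E\le\|u\|_E+\sigma'r(E)\le(1+2^{t-\varphi})\|u\|_E\le2^{6-g}\sigma^2R\le2^{6+\beta}\sigma'^2R .$$
We perform Cut$(\nu,\lceil\beta\rceil+6)$ and call the new body $E'$. Every $w\in E'$ has $|\langle w,\nu\rangle|\le\sigma'^2R$, so (1) holds with $\sigma'$. We raise the level of $B$ by $\varphi$, store $\nu$, and label $B$ asleep. The number of bits sent is at most
$$2s\varphi+\beta+O(\log L)\le(2s+2)\varphi-g+O(\log L).\tag{4}$$

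By the new instance of (1),
$$\|b\|_{E'}\le\frac{\sigma'^2R+\sigma'r(E)}{\|u\|_E}\le2^{g-2\varphi-5}+2^{t-\varphi}\le2^{-\beta}+2^{t-\varphi}.$$
Together with (2) and (3), this gives $\|a\|_{E'}\le6\cdot2^{t-\varphi}$. The potential therefore changes as follows.

- The term of $A$ drops by at least $s(\varphi-t-3)$, since $\omega_A\ge\beta\ge\varphi$.
- The term of $B$ changes from $s(M-g)$ to $s(M-2\varphi)$.
- The reserve drops from $G=(s-1)g+t$ to $0$.

The total drop is at least $3s\varphi-g-(s-1)t-3s$. Subtracting it from (4) bounds the net cost by
$$(s-1)t-(s-2)\varphi+O(\log L).$$
For $s\ge3$ we have $(s-2)(s+1)/2\ge s-1$ and $s-2\ge1$. By (3), the net cost is at most $O(\log L)-T/2$. ∎

### 5.3 Analysis

Call a center *open* if it has been awake at some time and is not settled. Every open center satisfies $r(E)\le16R_i$. At each step the sender applies the first applicable rule.

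1. If more than $L$ centers are open, perform Shrink$(L+4)$.
2. If at most one center is awake, use Lemma 4.3.
3. If at least three centers are awake, use a grid round.
4. Otherwise slide or defer, according to Lemmas 5.2 and 5.3.

*Proof of the upper bound in Theorem 1.1.* After Rule 1, every open center has $r(E)\le\eta R_i\le16\sigma_iR_i$, where the last inequality uses $M_i\ge0$. So all open centers settle, and the potential does not increase. The rule costs $O(L)$ bits and is applied at most $k/L$ times, for a total of $O(k)$. It also guarantees that at most $L$ centers are open whenever we defer. Registers of settled centers can be reused, so $L$ registers suffice.

Let $J$ be the number of deferrals. It is finite, because each deferral raises a level and levels are bounded. Centers wake at most $k+J$ times and settle at most $k$ times. Hence there are at most $2k+J+1$ rounds other than deferrals, and the protocol stops with a good point.

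A sliding round that neither stops nor settles a center leaves at least three centers awake. Only Rules 1 and 3 then apply until some center settles. So there are at most $k+1$ sliding rounds.

Let $C\ge1$ be such that $C\log L$ bounds the $O(\log L)$ terms in Lemmas 5.1–5.3, and set $T=4C\log L$. The net costs sum to at most
$$O(k)+(k+1)T+(2k+J+1)\,C\log L+J\,(C\log L-T/2)=O(k\log L),$$
because the terms involving $J$ cancel. The message has at most $(d-1)kL/2+O(k\log L)$ bits, which gives the stated size. ∎

## 6 A Linear-Time Construction

For constant $\varepsilon$, a much simpler recursion attains size $2^{O(k)}$. It follows the grid recursion of [13], but measures scales from $x$, which avoids the factor $k!$.

**Algorithm.** Given $Y$ and a depth $j$, choose any $p\in Y$ and a point $p'\in Y$ farthest from it. Add both to $Q$, and let $\Delta=|p-p'|$. If $j\ge1$ and $\Delta>0$, use a grid to split $Y$ into $O(\eta^{-d})$ parts of diameter at most $\eta\Delta/4$. Recurse on each nonempty part with depth $j-1$. The initial call is $(X,k)$.

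**Theorem 6.1.** *For $n$ points in fixed dimension $d$, the algorithm computes a multiplicative $\varepsilon$-coreset of size $O(1/\varepsilon)^{dk}$ in $O(nk\log(2/\varepsilon))$ time on a real RAM.*

*Proof.* Fix $x$ and the centers, and follow the calls $(Y,j)$ with $x\in Y$. We maintain that all points of $Y$ are good for all but $j$ centers. Call those $j$ centers *remaining*.

One of $p,p'$ is at distance at least $\Delta/2$ from $x$. A point at distance at least $2R_i$ from $x$ is good for $i$. So if every remaining center has $R_i\le\Delta/4$, or if $\Delta=0$, then $Q$ contains a good point. Otherwise some remaining center has $R_i>\Delta/4$. The part containing $x$ then has diameter at most $\eta R_i$, so all its points are good for $i$, and the invariant is maintained.

The size bound follows from the branching factor. Each level of the recursion takes $O(n\log(1/\eta))$ time by repeated bisection. ∎

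The sizes in Theorems 1.1 and 4.1 can be attained in the same time, plus a term depending only on $k$, $\varepsilon$, and $d$. First compute an $(\varepsilon/3)$-coreset by Theorem 6.1. Then find a smallest $(\varepsilon/3)$-coreset of that set by exhaustive search, using a decision procedure for the theory of the reals. Since $(1+\varepsilon/3)^2\le1+\varepsilon$, the result is an $\varepsilon$-coreset of $X$.

## A Appendix: Cap Covering

*Proof of Lemma 2.2.* Include $P$ itself in the family, to handle directions with $W_u(P)=0$. Work in the affine hull of $P$, of dimension $1\le e\le d$. The statement is affine invariant, so by John's theorem we may assume $B(0,1)\subseteq P\subseteq B(0,e)$. Normalize directions so that $W_u(P)=1$, which gives $|u|\ge1/(2e)$.

For any vector $a$, let $y_a$ maximize $\langle\cdot,a\rangle$ on $P$, and let $C(a,z)=\{y\in P:\langle y-y_a,a\rangle\ge-z\}$. For normalized $u$, define
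$$C_u=C(u,D),\qquad S_u=C_u-C_u,\qquad U_u=u+\tfrac D4S_u^\circ,$$
where $S_u^\circ$ is the polar body. The cap $C_u$ contains $y_u+D(P-y_u)$, so $S_u\supseteq B(0,2D)$. Also $u\in DS_u^\circ$. Hence $U_u\subseteq\frac54DS_u^\circ\subseteq B(0,1)$.

**Covering.** We claim that every $a\in U_u$ satisfies
$$C(u,D/4)\subseteq C(a,D/2)\subseteq C_u .$$
The functional $\langle\cdot,a-u\rangle$ varies by at most $D/4$ on $C_u$. Suppose $y\in C(a,D/2)\setminus C_u$. The segment from $y_u$ to $y$ contains a point $z\in C_u$ with $\langle z-y_u,u\rangle=-D$. Then $\langle z-y_u,a\rangle\le-3D/4$, which contradicts $\langle y-y_u,a\rangle\ge-D/2$. This proves the second inclusion. In particular $y_a\in C_u$, so every $y\in C(u,D/4)$ has $\langle y-y_a,a\rangle\ge-D/2$. This proves the first.

Choose a maximal set $V$ of normalized directions whose sets $U_v$ are pairwise disjoint. Our family consists of the sets $Z_v=C_v+4S_v$ for $v\in V$.

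Given $u$, pick $v\in V$ with $U_u\cap U_v\ne\emptyset$. By the claim, $C(u,D/4)\subseteq C_v$. Since $y_u+\frac14(C_u-y_u)\subseteq C(u,D/4)$, we get $S_u\subseteq4S_v$. Symmetrically, $S_v\subseteq4S_u$. Thus $C_u\subseteq y_u+S_u\subseteq Z_v$ and $Z_v-Z_v=9S_v\subseteq36S_u$. Hence $W_u(Z_v)\le36D$.

**Counting.** Let $\kappa=1/(4e)$ and $I_v=\{z:z+\kappa S_v\subseteq C_v\}$. By John's theorem, $I_v$ contains a translate of $\kappa S_v$, and $\operatorname{vol}S_v\cdot\operatorname{vol}S_v^\circ=\Omega(1)$. Therefore $\operatorname{vol}I_v\cdot\operatorname{vol}U_v=\Omega(D^e)$.

Suppose $z\in I_v\cap I_{v'}$. For $w\in\kappa S_v$, both points $z\pm w$ lie in $P$, so one of them lies in $C_{v'}$. Hence $\kappa S_v\subseteq S_{v'}$, and symmetrically $\kappa S_{v'}\subseteq S_v$. It follows that $U_{v'}$ lies in $\frac{5D}{4\kappa}S_v^\circ$ and occupies a constant fraction of its volume. The sets $U_{v'}$ are disjoint, so each point lies in $O(1)$ of the sets $I_v$.

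Every $I_v$ lies within distance $2eD$ of the boundary of $P$, so $\sum_v\operatorname{vol}I_v=O(D)$. Also $\sum_v\operatorname{vol}U_v=O(1)$. By the Cauchy–Schwarz inequality,
$$|V|\cdot\Omega(D^{e/2})\le\sum_{v\in V}\sqrt{\operatorname{vol}I_v\cdot\operatorname{vol}U_v}=O(\sqrt D).$$
Thus $|V|=O(D^{-(e-1)/2})=O(D^{-(d-1)/2})$. ∎
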